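# Which $L_q$-norm alpha tests can be beaten at every alternative?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of zero pricing errors based on the $L_q$ norm of the alpha $t$-statistics rest on the idea that each order $q$ suits its own range of alternatives. We show that most orders are optimal nowhere. With $N$ assets and independent Gaussian errors, we ask when one test of the same level has strictly larger asymptotic power than the $L_q$ test at every alternative where the latter has nontrivial power. For orders $q=q_N\in[2,\infty]$, this happens if and only if $q$ stays away from $2$ and $\log N-q$ is at least a positive multiple of $(\log N)^{3/4}$. The better test sums the hyperbolic cosines of suitably scaled $t$-statistics. Away from the upper boundary it attains the largest possible uniform gain, which multiplies the noncentrality by a factor tending to $(9/8)^{1/4}$ as $q$ grows. For correlated errors and each even $q\ge4$ we give an explicit polynomial improvement. In particular, a linear combination of the $L_2$, $L_4$ and $L_6$ statistics beats the $L_4$ test everywhere.

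## 1 Introduction

We study tests of $H_0:\boldsymbol\alpha=\mathbf 0$ in the linear factor pricing model
$$
Y_{it}=\alpha_i+\boldsymbol\beta_i^{\mathsf T}\mathbf f_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
$$
where $Y_{it}$ is an excess return, $\mathbf f_t$ holds $p$ observed factors, and $N$ may be far larger than $T$. The test of Gibbons, Ross and Shanken (1989) is then unavailable, and a common remedy is to aggregate the $t$-statistics of the individual intercepts. Pesaran and Yamagata (2024) sum their squares, and Feng, Lan, Liu and Ma (2022) take the largest square.

Zhao, Ma and Feng (2026) place the $L_4$ and $L_6$ tests between these two, following work on high-dimensional means by Xu et al. (2016) and He et al. (2021). They compare the orders with one another, find that the ranking changes with the sparsity and size of the alphas, and recommend $L_4$ as a single test. Their comparison suggests that the $L_q$ tests lie on an efficient frontier, so that a gain at one alternative must be paid for at another. We ask whether this is true.

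Existing theory does not answer the question. In the Gaussian sequence model every $L_q$ test is admissible in each fixed dimension (Birnbaum, 1955; Stein, 1956). Pinelis (2010) obtained the limiting power for fixed $q$ and showed that, for $2<q<\infty$, the $L_q$ test may be more or less efficient than the $L_2$ test. The closest work is Kock and Preinerstorfer (2023), who construct a test that is consistent whenever any fixed-order norm test is. That comparison concerns alternatives at which power tends to one. They also show, using the power enhancement principle of Fan, Liao and Yao (2015), that every test can be improved at *some* sequence of alternatives. We therefore require a strict improvement at *all* alternatives with nontrivial power.

This paper makes three contributions. First, we find the largest uniform improvement of the $L_q$ test and a test that attains it. Second, we determine exactly which sequences of orders can be improved. The exceptions include the classical choices $q=2$ and $q=\infty$, but no fixed order between them. Third, we give an explicit improvement for correlated errors.

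Hyperbolic cosine statistics, three-point priors, and the duality between them come from the minimax theory of Ingster and Suslina (2003), where alternatives are separated from the null by a norm. We apply these tools to alternatives specified by the power of a rival test. The new steps are a global inequality between the two mean shifts and an analysis that is uniform over all alphas and over growing orders.

Section 2 presents the tests and the main results. Section 3 gives numerical values, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Single $L_q$-norm test and its improvement

We condition on the factor matrix $\mathbf F=(\mathbf f_1,\dots,\mathbf f_T)^{\mathsf T}$ and assume that $(\mathbf 1_T,\mathbf F)$ has full column rank, with $p$ fixed. Put
$$
\mathrm M_{\mathbf F}=\mathbf I_T-\mathbf F(\mathbf F^{\mathsf T}\mathbf F)^{-1}\mathbf F^{\mathsf T},\qquad w_T=\mathbf 1_T^{\mathsf T}\mathrm M_{\mathbf F}\mathbf 1_T,\qquad v=T-p-1 .
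$$
Let $t_i=\sqrt{w_T}\,\widehat\alpha_i/\widehat\sigma_i$ be the least squares $t$-statistic of asset $i$, and let $\delta_i=\sqrt{w_T}\,\alpha_i/\sigma_i$ be its standardized alpha.

**Assumption 2.1 (Independent errors).** The $\varepsilon_{it}$ are independent $N(0,\sigma_i^2)$ variables with unknown $\sigma_i>0$.

**Assumption 2.2 (Growth).** $N\to\infty$ and $(\log N)^3/T\to0$.

Then $t_i=(Z_i+\delta_i)/S_i$, where $Z_i\sim N(0,1)$ and $vS_i^2\sim\chi^2_v$ are all independent. Fix a level $\xi\in(0,1)$ and put $z=\Phi^{-1}(1-\xi)$. The $L_q$ test, for real $q\ge2$ or $q=\infty$, rejects when $\|(t_1,\dots,t_N)\|_q$ exceeds its null $(1-\xi)$-quantile. This quantile depends only on $(q,N,v,\xi)$. Any critical value with limiting size $\xi$ gives the same results.

Let $\theta$ collect all the $\alpha_i,\boldsymbol\beta_i,\sigma_i$. We write $\Pi_q(\theta)$ for the power of the $L_q$ test and $\Pi_\psi(\theta)$ for that of a test $\psi$, which may use all the data. We call $\psi$ *valid* if the limit superior of its size is at most $\xi$.

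For $Z\sim N(0,1)$ and an even function $f$, define the mean shift $m_f(\delta)=Ef(Z+\delta)-Ef(Z)$. We compare the two functions
$$
h(x)=\frac{|x|^q}{\operatorname{sd}(|Z|^q)},\qquad g(x)=\frac{e^{-a^2/2}\cosh(ax)}{\Omega(a)},\qquad \Omega(a)=\sqrt2\sinh(a^2/2).
$$
Both have unit variance at $Z$. Since $e^{-a^2/2}\cosh(ax)$ is the likelihood ratio of the mixture $\frac12N(a,1)+\frac12N(-a,1)$ to $N(0,1)$,
$$
m_g(\delta)=\frac{\cosh(a\delta)-1}{\Omega(a)},\qquad e_q(a):=\operatorname{Corr}\{|Z|^q,\cosh(aZ)\}=\frac{m_h(a)}{\Omega(a)} .
$$

**Proposition 2.1.** *For $2<q<\infty$, the function $e_q$ has a unique maximizer $a_q\in(0,\infty)$. It is the only positive root of $m_h'(a)/m_h(a)=a\coth(a^2/2)$. Let $\rho_q=1/e_q(a_q)$. Then $\rho_q>1$ and, with $a=a_q$,*
$$
m_g(\delta)\ \ge\ \rho_q\,m_h(\delta)\qquad\text{for all }\delta\in\mathbb R, \tag{1}
$$
*with equality only at $0$ and $\pm a_q$. Both $a_q$ and $\rho_q$ are continuous in $q$. As $q\to\infty$,*
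$$
a_q-\sqrt{q/2}\to0,\qquad \rho_q\to(9/8)^{1/4}.
$$

This motivates the *cosh test*, which rejects when
$$
\sum_{i=1}^N\cosh(a_q t_i)
$$
exceeds its null $(1-\xi)$-quantile. Denote its power by $\Pi_C$. Define
$$
\Gamma_\rho(\gamma)=\Phi\big(\rho\{\Phi^{-1}(\gamma)+z\}-z\big),\qquad \gamma\in[0,1].
$$
If a one-sided normal test has power $\gamma$, multiplying its noncentrality by $\rho$ gives it power $\Gamma_\rho(\gamma)$.

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $q=q_N$ satisfy $\liminf q>2$ and $(\log N-q)/(\log N)^{3/4}\to\infty$.*

*(i) The cosh test satisfies*
$$
\liminf_{N\to\infty}\ \inf_\theta\ \big[\Pi_C(\theta)-\Gamma_{\rho_q}\{\Pi_q(\theta)\}\big]\ \ge\ 0 .
$$

*(ii) For every valid $\psi$ and every $\gamma\in(\xi,1)$, there are parameters $\theta_N$ with*
$$
\Pi_q(\theta_N)\to\gamma,\qquad \Pi_\psi(\theta_N)\le\Gamma_{\rho_q}(\gamma)+o(1).
$$

Part (i) places no restriction on the number, signs or sizes of the alphas. Part (ii) shows that no test achieves a larger uniform gain at any power level. In the least favourable alternatives, every nonzero standardized alpha equals $\pm a_q$.

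### 2.2 The orders that can be improved

We call the $L_q$ test *uniformly improvable* if there is a valid $\psi$ such that, for every $c>0$,
$$
\liminf_{N\to\infty}\ \inf\big\{\Pi_\psi(\theta)-\Pi_q(\theta):\ \xi+c\le\Pi_q(\theta)\le1-c\big\}>0 ,
$$
where the infimum of the empty set is $+\infty$.

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $q=q_N\in[2,\infty]$ be any sequence. The $L_q$ test is uniformly improvable if and only if*
$$
\liminf_{N\to\infty}q_N>2\qquad\text{and}\qquad\liminf_{N\to\infty}\frac{\log N-q_N}{(\log N)^{3/4}}>0. \tag{2}
$$
*Under (2) the cosh test is such an improvement, and also $\liminf_N\inf_\theta\{\Pi_C(\theta)-\Pi_q(\theta)\}\ge0$.*

The two boundaries have different causes. When $q\to2$, the test is asymptotically optimal against many weak alphas. When $q$ is close to $\log N$ or larger, it is optimal against one alpha of standardized size $\sqrt{2\log N}$ at an unknown position. Informally, for $q$ slightly below $\log N$, a single $t$-statistic forces rejection once it exceeds $\sqrt{2\log N}$ by an amount of order $(\log N-q)^2/(\log N)^{3/2}$. This explains the exponent $3/4$.

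There is no conflict with finite-sample admissibility. The theorem permits a vanishing loss at alternatives where the power is close to $\xi$ or to one.

### 2.3 Combination test for correlated errors

**Assumption 2.3 (Correlated errors).** The vectors $(\varepsilon_{1t},\dots,\varepsilon_{Nt})$ are independent, identically distributed, centered and Gaussian. Their correlation matrix $\mathbf R=(r_{ij})$ has bounded spectral norm, and $N,T\to\infty$. For $k=2,4,\dots,q+2$ there are functions $\widehat\kappa_k$ of the residual correlations such that
$$
\widehat\kappa_k-\kappa_k\overset p\to0,\qquad \kappa_k=N^{-1}\sum_{i,j}r_{ij}^k .
$$

Zhao, Ma and Feng (2026) obtain estimators of this kind by thresholding when $\mathbf R$ is sparse.

Let $H_k$ be the monic Hermite polynomials. For an even polynomial $f=\sum_kc_kH_k$, put
$$
Q(f)=\frac1{\sqrt N}\sum_{i=1}^N\{f(t_i)-E_{H_0}f(t_i)\},\qquad B(f)=\sum_{k\ge2}k!\,c_k^2\kappa_k .
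$$
The test based on $f$ rejects when $Q(f)>zB(f)^{1/2}$, with $\widehat\kappa_k$ substituted for $\kappa_k$ everywhere. For $f=x^q$ this is the $L_q$ test of Zhao, Ma and Feng, apart from their $O(1/T)$ variance correction. For even $q\ge4$ define
$$
s=\frac{2\kappa_q}{\kappa_{q-2}},\qquad \Psi=H_{q+2}-2sH_q+s^2H_{q-2},\qquad \zeta=\frac{q!\,s\kappa_q}{B(\Psi)},\qquad f^*=x^q+\zeta\Psi .
$$

**Theorem 2.3.** *Fix an even $q\ge4$ and suppose Assumption 2.3 holds. The tests based on $x^q$ and $f^*$ have limiting size $\xi$, and their powers $\Pi_q$ and $\Pi_*$ satisfy*
$$
\liminf_{N\to\infty}\ \inf_\theta\ \big[\Pi_*(\theta)-\Gamma_{\rho_{\mathbf R}}\{\Pi_q(\theta)\}\big]\ge0,\qquad \rho_{\mathbf R}^2=\frac{B(x^q)}{B(x^q)-\zeta^2B(\Psi)} .
$$
*Moreover, $\liminf\rho_{\mathbf R}>1$.*

For $q=4$ and $\mathbf R=\mathbf I_N$ we get $s=2$ and $\zeta=3/71$. Writing $Q_k=Q(x^k)$, the improved statistic is proportional to
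$$
219\,Q_2+14\,Q_4+3\,Q_6 .
$$
Its mean shift per asset exceeds that of $71Q_4$ by $3\delta^2(\delta^2-2)^2$, while its variance is smaller by the factor $139/142$.

## 3 Numerical illustration

The table evaluates the formulas of Section 2.1 and involves no simulation. The last five columns give $m_g(\delta)/m_h(\delta)$. This is the ratio of the limiting noncentralities when all nonzero standardized alphas have absolute value $\delta$.

| $q$ | $a_q$ | $\rho_q$ | $\delta\to0$ | $\delta=1$ | $\delta=2$ | $\delta=3$ | $\delta=4$ |
|---|---|---|---|---|---|---|---|
| 4 | 1.281 | 1.012 | 1.035 | 1.015 | 1.044 | 1.252 | 1.782 |
| 6 | 1.707 | 1.022 | 1.137 | 1.063 | 1.031 | 1.238 | 1.871 |
| 8 | 2.012 | 1.027 | 1.302 | 1.150 | 1.027 | 1.176 | 1.752 |

The guaranteed gain is small, and Theorem 2.1(ii) shows that it must be. It is larger for both weaker and stronger alphas. For example, at the 5% level with $\delta=3$, a limiting power of $0.50$ for the $L_6$ test becomes $0.65$ for the cosh test. These are limits, and we make no claim about the speed of convergence.

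## 4 Conclusion

The $L_q$ tests do not form an efficient frontier between the sum and maximum tests. Every order satisfying (2) is beaten wherever its power is nontrivial, and Theorem 2.1 gives the exact uniform gain away from the upper boundary.

Three questions remain open. Our results assume Gaussian errors. Under correlation we give an improvement but not the largest one. Finally, we have not treated nonlinear combinations of $L_q$ tests, such as the Cauchy combination.

## 5 Appendix

### 5.1 Useful Lemmas

Assumptions 2.1 and 2.2 are in force until Section 5.5. Write
$$
\ell=\log N,\qquad u=\sqrt{2\ell},\qquad b=\sqrt{q/2},\qquad \rho=\rho_q,\qquad f_y(x)=f(\min\{|x|,y\}).
$$
Let $\phi$ be the normal density and $\bar\Phi=1-\Phi$. For $x>0$ put
$$
D_\delta(x)=P(|Z+\delta|>x)-P(|Z|>x)=2\phi(x)\int_0^{|\delta|}e^{-r^2/2}\sinh(rx)\,dr . \tag{3}
$$
Then $m_{f_y}(\delta)=\int_0^yD_\delta f'$. The ratio $\sinh(rx)/\sinh(r'x)$ decreases in $x$ when $r<r'$. Hence
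$$
D_{\delta'}(x)/D_\delta(x)\ \text{ is increasing in }x\text{ whenever }0<\delta<\delta' . \tag{4}
$$

We use two conditions on the sequences $q$ and $a$.

- **(R)** $q\ge2$, $\liminf a>0$, and $u/2-\max(a,b)\to\infty$.
- **(S)** $\liminf q>2$, $a=a_q$, and $\ell-q\ge\vartheta\ell^{3/4}$ eventually, for a constant $\vartheta>0$.

Proposition 2.1 is proved in Section 5.2 without using the lemmas below. It shows that, under (S), $a$ is bounded away from zero, $a-b=O(1)$, and $\rho$ stays in a compact subset of $(1,\infty)$. Also
$$
u-2b\ge(\ell-q)/\sqrt{2\ell}\ge\vartheta\ell^{1/4}/\sqrt2 . \tag{5}
$$
Thus (S) implies (R).

Let $\epsilon=2\sqrt{\ell/v}$, so that $\epsilon\ell\to0$. Gaussian concentration gives
$$
P(|S_i-1|>\epsilon)\le2e^{-(2\sqrt\ell-1)^2/2}=o(1/N).
$$
When analysing the $L_q$ and cosh tests, we therefore replace each $S_i$ by its projection onto $[1-\epsilon,1+\epsilon]$. This changes their powers by $o(1)$, uniformly in $\theta$. Let $S$ denote one such projected variable, and put
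$$
t^0=|Z|/S,\qquad \bar m_f(\delta)=Ef\{(Z+\delta)/S\}-Ef(t^0).
$$
By (3) we can construct independent pairs $(t_i,t_i^0)$ with $|t_i|\ge t_i^0$ and $t_i^0$ distributed as $t^0$. Moreover,
$$
P(\max_it_i^0>u)\le NP(t^0>u)\le 2N\bar\Phi\{u(1-\epsilon)\}\to0 . \tag{6}
$$

**Lemma 5.1 (Envelopes).** *Let $I(x)=x-1-\log x\ge0$. Under (R), uniformly in $x$ and $N$,*
$$
h(x)\asymp e^{b|x|-b^2-2b^2I(|x|/2b)},\qquad g(x)\asymp e^{a|x|-a^2},\qquad \Omega(a)\asymp e^{a^2/2}.
$$
*For $f\in\{h,g\}$ we have $Ef(Z)^2=O(1)$, $E\{f(Z)^2;|Z|>u-1\}\to0$ and $f(u)=o(\sqrt N)$.*

*Proof.* Stirling's formula gives $\operatorname{sd}(|Z|^q)\asymp(2b)^qe^{-b^2}$ for $q\ge2$. This proves the first relation, and the other two are immediate. Thus $f(x)\le Ce^{c|x|-c^2}$, with $c=b$ or $c=a$. The last three quantities in the lemma are then bounded by constant multiples of $1$, $\bar\Phi(u-1-2c)$ and $\sqrt Ne^{-(u/2-c)^2}$, respectively. ∎

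**Lemma 5.2 (Studentization).** *Under (R), for $f\in\{h,g\}$, we have $\operatorname{Var}f_u(t^0)\to1$ and, uniformly in $\delta$,*
$$
\bar m_{f_u}(\delta)=\{1+o(1)\}\,E\int_0^{uS}D_\delta f' .
$$

*Proof.* On $(0,3u]$, the derivatives of $\log f$ and $\log f'$ with respect to $\log x$ are $O(u^2)$. Since $\epsilon u^2\to0$, both $f(x/S)/f(x)$ and $f'(x/S)/f'(x)$ tend to one uniformly for $0<x\le2u$. The second claim now follows from
$$
\bar m_{f_u}(\delta)=E\int_0^uD_\delta(xS)f'(x)\,dx=E\int_0^{uS}D_\delta(x)f'(x/S)\,\frac{dx}S .
$$
Also $f_u(t^0)=\{1+o(1)\}f(\min\{|Z|,uS\})$ and $uS\ge u-1$. Lemma 5.1 gives $E\{f_u(t^0)-f(Z)\}^2\to0$, which proves the first claim. ∎

For $f\in\{h,g\}$ and an even function $k$, write
$$
U_f[k]=\frac1{\sqrt N}\sum_i\{k(t_i)-Ef_u(t^0)\},\qquad \lambda(k)=\frac1{\sqrt N}\sum_i\bar m_k(\delta_i).
$$

**Lemma 5.3 (Normal approximation).** *Assume (R). The $L_q$ test and the test based on $g$ reject when $U_h[h]$ and $U_g[g]$, respectively, exceed $z+o(1)$.*

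*Let $k=k_N$ be even and nondecreasing on $[0,\infty)$, with $k=f$ on $[-u,u]$ and $\sup k=o(\sqrt N)$. Along any sequence of parameters and any $z_N\to z$,*
$$
P(U_f[k]\le z_N)=\Phi\{z-\lambda(k)\}+o(1).
$$
*The same holds conditionally on $A=\{\max_i|t_i|\le y_N\}$, provided $\liminf P(A)>0$.*

*Proof.* By Lemmas 5.1 and 5.2 and Lindeberg's theorem, $N^{-1/2}\sum_i\{f_u(t_i^0)-Ef_u(t^0)\}$ is asymptotically $N(0,1)$. By (6), the same is true with $f(t_i^0)$ or $k(t_i^0)$ in place of $f_u(t_i^0)$. This proves the first claim.

The variables $N^{-1/2}\{k(t_i)-k(t_i^0)\}$ are independent, nonnegative and uniformly $o(1)$. Their sum has mean $\lambda(k)$ and variance $o(1)\lambda(k)$, so it equals $\lambda(k)+o_p\{1+\lambda(k)\}$. This proves the second claim.

Finally, $\sum_iP(|t_i|>y_N)\le-\log P(A)=O(1)$. Replace each $t_i$ with $|t_i|>y_N$ by an independent draw from its law given $|t_i|\le y_N$. The resulting vector has the conditional law given $A$. Only $O_p(1)$ coordinates change, so $U_f[k]$ changes by $o_p(1)$. ∎

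The next lemma shows that inequality (1) survives truncation.

**Lemma 5.4 (Truncated mean shifts).** *Under (S), uniformly in $\delta$ and in $y\ge u-1$,*
$$
\int_0^yD_\delta g'\ \ge\ \{\rho-o(1)\}\int_0^yD_\delta h' .
$$

*Proof.* Put $\delta_0=u/2$ and $x_0=q/a$. By Proposition 2.1, $x_0=2a+O(1)$. The ratio $g'/h'$ is proportional to $\sinh(ax)/x^{q-1}$, so it increases on $[x_0,\infty)$. We first show that
$$
\int_{x_0}^{u-1}D_{\delta_0}g'=\{1-o(1)\}\,m_g(\delta_0). \tag{7}
$$
Let $X=Z+\delta_0$. We have
$$
D_{\delta_0}(x)\le2P(X>x),\qquad g'(x)\le Cae^{ax-a^2},\qquad m_g(\delta_0)\asymp e^{-a^2}Ee^{aX}.
$$
Relative to $m_g(\delta_0)$, the integrals over $(u-1,\infty)$ and $(0,x_0)$ are therefore at most constant multiples of
$$
\frac{E(e^{aX};X>u-1)}{Ee^{aX}}=\bar\Phi(u/2-a-1)
\qquad\text{and}\qquad
\frac{Ee^{a\min(X,x_0)}}{Ee^{aX}}=Ee^{-a(X+a-x_0)_+}.
$$
Both tend to zero, because $\delta_0+a-x_0=u/2-a+O(1)\to\infty$. This proves (7).

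Suppose $0<\delta\le\delta_0$. By (4), the fraction of $\int_0^\infty D_\delta g'$ lying beyond $u-1$ is at most the corresponding fraction for $\delta_0$, which is $o(1)$. The lemma then follows from (1).

Suppose $\delta>\delta_0$. The function $(g'/h')\mathbf 1_{[x_0,\infty)}$ is nondecreasing. By (4), its average under the density proportional to $D_\delta h'$ on $(0,y)$ is nondecreasing in $\delta$. Hence, by (7) and (1),
$$
\frac{\int_0^yD_\delta g'}{\int_0^yD_\delta h'}\ge\frac{\int_{x_0}^yD_{\delta_0}g'}{\int_0^yD_{\delta_0}h'}\ge\{1-o(1)\}\frac{m_g(\delta_0)}{m_h(\delta_0)}\ge\rho-o(1). \qquad\blacksquare
$$

**Lemma 5.5 (Tails).** *Under (S), with $\eta=\vartheta^2/20$,*
$$
\omega_N:=\sup_{x\ge u}\frac{h(x+\eta)}{g(x)}\to0,\qquad \sup_{x\ge u}\frac{h'(x)}{g'(x)}\to0 .
$$

*Proof.* By passing to subsequences, we may assume that $q$ is bounded or tends to infinity. The first limit is clear for bounded $q$, so let $q\to\infty$. Then $a-b\to0$.

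For $x\ge u$ put $\Delta=x-2b$ and $M=\min(\Delta^2,2b\Delta)$. By (5) and $b\le\sqrt{\ell/2}$, uniformly in $x\ge u$,
$$
\Delta\to\infty,\qquad \Delta=o(M),\qquad M\ge\vartheta^2b/\sqrt2\ \text{ eventually}.
$$
The inequality $I(1+r)\ge r^2/\{2(1+r)\}$ for $r\ge0$ gives $2b^2I\{(x+\eta)/2b\}\ge M/8$. By Lemma 5.1,
$$
\log\frac{h(x+\eta)}{g(x)}\le b\eta+(b-a)(\Delta+b-a)-\frac M8+O(1)\le b\vartheta^2\Big\{\frac1{20}-\frac1{8\sqrt2}+o(1)\Big\}\to-\infty .
$$
The second limit follows from $h'/g'=q\,h/\{ax\tanh(ax)\,g\}$, since $q/(au)\le1$ eventually. ∎

**Lemma 5.6 (Comparison of powers).** *Assume (S) and let $\eta=\vartheta^2/20$. Suppose that, along a subsequence, $\Pi_q(\theta_N)\to\gamma$, $\Pi_C(\theta_N)\to\gamma'$ and $\rho\to\rho_*$. Then there are $p_0\in[0,1]$ and $\lambda\in[0,\infty]$ with*
$$
1-\gamma'\le p_0\,\Phi(z-\rho_*\lambda),\qquad 1-\gamma\ge\Phi\{\Phi^{-1}(p_0)+\eta\}\,\Phi(z-\lambda). \tag{8}
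$$

*Proof.* Put $K_N=\min(\ell,\omega_N^{-1/2})$, and define $y>0$ by $g(y)=K_N\sqrt N$. By Lemmas 5.1 and 5.5,
$$
K_N\to\infty,\qquad u<y=O(\ell),\qquad h(y+\eta)=o(\sqrt N).
$$
Let $A=\{\max_i|t_i|\le y\}$ and $A'=\{\max_i|t_i|\le y+\eta\}$. Pass to a further subsequence on which $P(A)\to p_0$ and $\lambda(h_y)\to\lambda$.

On the complement of $A$, the coupling with the $t_i^0$ and (6) give $U_g[g]\ge K_N-O_p(1)$. So the probability that $A$ fails and the cosh test accepts tends to zero. This proves (8) when $p_0=0$. From now on let $p_0>0$.

Define
$$
\tilde g=g_u+\rho(h_y-h_u).
$$
This function satisfies the conditions of Lemma 5.3 with $f=g$. By Lemma 5.5, $\tilde g\le g$ for large $N$. Lemmas 5.2 and 5.4 give $\bar m_{g_u}\ge\{\rho-o(1)\}\bar m_{h_u}$, and $\bar m_{h_y-h_u}\ge0$ by the coupling. Hence $\lambda(\tilde g)\ge\{\rho-o(1)\}\lambda(h_y)$. Since $U_g[g]\ge U_g[\tilde g]$, Lemma 5.3 applied conditionally on $A$ gives the first inequality in (8).

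As $p_0>0$, only $O_p(1)$ of the $|t_i|$ exceed $y$. On $A'$ we therefore have $U_h[h]-U_h[h_y]=o_p(1)$. Lemma 5.3 applied conditionally on $A'$ gives
$$
1-\gamma\ge\liminf P(A')\,\Phi(z-\lambda).
$$
It remains to bound $P(A')$. We have
$$
P(A)\le P\{\|\mathbf Z+\boldsymbol\delta\|_\infty\le y(1+\epsilon)\},\qquad P(A')\ge P\{\|\mathbf Z+\boldsymbol\delta\|_\infty\le(y+\eta)(1-\epsilon)\}.
$$
Because $\epsilon y\to0$, the second cube contains the Euclidean neighbourhood of radius $\eta-o(1)$ of the first. The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighbourhood of a set of standard Gaussian measure $c$ has measure at least $\Phi\{\Phi^{-1}(c)+r\}$. Thus $\liminf P(A')\ge\Phi\{\Phi^{-1}(p_0)+\eta\}$. ∎

For the lower bounds we use the submodel
$$
\sigma_i=1,\qquad \boldsymbol\beta_i=-\alpha_i(\mathbf F^{\mathsf T}\mathbf F)^{-1}\mathbf F^{\mathsf T}\mathbf 1_T. \tag{9}
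$$
In it, the return vector of asset $i$ has mean $\delta_i\mathrm M_{\mathbf F}\mathbf 1_T/\sqrt{w_T}$. The variables $x_i=\sqrt{w_T}\,\widehat\alpha_i=Z_i+\delta_i$ are therefore sufficient.

**Lemma 5.7 (Least favourable alternatives).** *Assume (R), and let $\tau=\tau_N$ stay in a compact subset of $(0,\infty)$. For every valid $\psi$ there are $\theta_N$ with*
$$
\Pi_q(\theta_N)=\Phi\{e_q(a)\tau-z\}+o(1),\qquad \Pi_\psi(\theta_N)\le\Phi(\tau-z)+o(1).
$$

*Proof.* Let $\pi_N=\tau/\{\sqrt N\,\Omega(a)\}$. In the submodel (9), draw the $\delta_i$ independently, equal to $\pm a$ with probability $\pi_N/2$ each and to $0$ otherwise. The likelihood ratio of this mixture to the null is
$$
\prod_i(1+\tau X_i),\qquad X_i=N^{-1/2}\{g(x_i)-Eg(Z)\}.
$$
Under the null, $\sum_i\operatorname{Var}X_i=1$, and Lindeberg's condition holds by Lemma 5.1. Hence $\sum X_i$ is asymptotically $N(0,1)$, $\sum X_i^2\to1$ and $\max|X_i|\to0$ in probability. The log likelihood ratio is thus $\tau\sum X_i-\tau^2/2+o_p(1)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the average power of $\psi$ is at most $\Phi(\tau-z)+o(1)$.

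The number $n$ of nonzero alphas is binomial with mean $N\pi_N$, which diverges because $a^2\le\ell/2$. We can therefore choose $\theta_N$ in the support of the prior with $n/(N\pi_N)\to1$ and $\Pi_\psi(\theta_N)\le\Phi(\tau-z)+o(1)$.

At $\theta_N$,
$$
\sum_iP(|t_i|>u)\le o(1)+2n\bar\Phi\{u(1-\epsilon)-a\}\le o(1)+Ce^{-(u/2-a)^2}\to0 .
$$
So $U_h[h]=U_h[h_u]$ with probability tending to one. By Lemma 5.1,
$$
\int_{u-1}^\infty D_ah'\le E\{h(Z+a);|Z+a|>u-1\}\le Ce^{ab-b^2/2}\bar\Phi(u-1-a-b)=o\{\Omega(a)\}.
$$
Lemma 5.2 now gives $\lambda(h_u)=\tau m_h(a)/\Omega(a)+o(1)$, and Lemma 5.3 completes the proof. ∎

### 5.2 Proof of Proposition 2.1

*Existence.* As $a\to0$,
$$
m_h(a)=C_q\Big\{a^2+\frac{q-2}{12}a^4+O(a^6)\Big\},\qquad \Omega(a)=\frac{a^2}{\sqrt2}\{1+O(a^4)\},
$$
with $C_q>0$. So $e_q$ extends continuously to $0$ and initially increases. It tends to zero at infinity, and hence attains its maximum in $(0,\infty)$. The maximum is below one because $|x|^q$ is not an affine function of $\cosh(ax)$.

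*Inequality (1).* Let $a$ be any positive critical point of $e_q$, that is, any positive root of the stated equation. Put $\rho=1/e_q(a)$ and $G=m_g-\rho m_h$. By the Cauchy–Schwarz inequality, $m_g\le\Omega$, with equality at $a$. Thus $m_g$ and $\rho m_h$ are both tangent to $\Omega$ at $a$, and
$$
G(0)=G(a)=G'(a)=0 .
$$
By (3), for $\delta>0$,
$$
e^{\delta^2/2}G'(\delta)=2\sum_{j\ge0}\frac{\delta^{2j+1}}{(2j+1)!}\int_0^\infty x^{2j+1}k(x)\,dx,\qquad k=(g'-\rho h')\phi .
$$
The function $\sinh(ax)/x^{q-1}$ first decreases and then increases, so $k$ changes sign at most twice.

We use two classical rules of signs (Pólya and Szegő, 1976, Part V, Chapter 1). First, $r\mapsto\int_0^\infty x^rk(x)\,dx$ has at most as many real zeros as $k$ has sign changes. Second, a nonzero real entire function has at most as many positive zeros, counted with multiplicity, as its Taylor coefficients have sign changes.

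By the first rule, the coefficients above change sign at most twice. By the second, $G'$ has at most two positive zeros. One is $a$, and Rolle's theorem places another in $(0,a)$, so both are simple. Since $G(\delta)\to\infty$, the signs of $G'$ are $+,-,+$. Therefore $G>0$ on $(0,a)\cup(a,\infty)$, which is (1).

*Uniqueness and continuity.* For positive $a'\ne a$ we have $\rho m_h(a')<m_g(a')\le\Omega(a')$, so $e_q(a')<e_q(a)$. Every critical point is thus the unique maximizer. The map $q\mapsto h(Z)$ is continuous in $L^2$, so $e_q(a)$ is continuous in $q$ uniformly in $a$. This gives the continuity of $a_q$ and $\rho_q$.

*Large $q$.* We show that, uniformly in $a>0$,
$$
e_q(a)=(8/9)^{1/4}e^{-2(a-b)^2/3}+o(1)\qquad(q\to\infty), \tag{10}
$$
which gives both limits. It suffices to treat sequences $a$ that are bounded or tend to infinity.

Let $\hat h=|x|^q/(E|Z|^{2q})^{1/2}$. Since $E\hat h(Z)\to0$, the $L^2$ distance between $\hat h(Z)$ and $h(Z)-Eh(Z)$ tends to zero. On $(0,\infty)$, the function $2\hat h^2\phi$ is the density of $\chi_{2q+1}$. By Stirling's formula and Scheffé's lemma, it is within $o(1)$ in $L^1$ of the $N(2b,1/2)$ density.

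If $a\to\infty$, then $Eg(Z)\to0$ and $2g^2\phi$ is likewise within $o(1)$ of the $N(2a,1)$ density. So $e_q(a)$ is, up to $o(1)$, the Hellinger affinity of these two normal laws. That affinity is the main term in (10).

If $a$ is bounded, the variables $g(Z)-Eg(Z)$ lie in a compact subset of $L^2$, while $\hat h(Z)\to0$ weakly. Both sides of (10) then tend to zero. ∎

### 5.3 Proof of Theorem 2.1

For (i), it suffices to show $\gamma'\ge\Gamma_{\rho_*}(\gamma)$ for all limits as in Lemma 5.6. We may assume $\gamma'<1$. The first inequality in (8) gives
$$
p_0\ge1-\gamma',\qquad \lambda\le\{\Phi^{-1}(\gamma')+z\}/\rho_* .
$$
The second then gives
$$
1-\gamma\ge\Phi\{\Phi^{-1}(1-\gamma')+\eta\}\,\{1-\Gamma_{1/\rho_*}(\gamma')\}.
$$
Condition (S) holds for every $\vartheta$, so we may let $\eta\to\infty$. This yields $\gamma\le\Gamma_{1/\rho_*}(\gamma')$, which is the required inequality.

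For (ii), apply Lemma 5.7 with $a=a_q$ and $\tau=\rho_q\{\Phi^{-1}(\gamma)+z\}$. ∎

### 5.4 Proof of Theorem 2.2

*Sufficiency.* Under (2), condition (S) holds for some $\vartheta>0$. For all limits as in Lemma 5.6,
$$
1-\gamma'\le p_0\Phi(z-\rho_*\lambda)\le\Phi\{\Phi^{-1}(p_0)+\eta\}\Phi(z-\lambda)\le1-\gamma .
$$
Thus $\gamma'\ge\gamma$. Suppose $\gamma'=\gamma<1$. Then $p_0>0$, $\lambda<\infty$, and the middle inequality is an equality. Since $\eta>0$ and $\rho_*>1$, this forces $p_0=1$ and $\lambda=0$, so $\gamma=\xi$. Hence $\gamma'>\gamma$ whenever $\xi<\gamma<1$. Both uniform statements follow by taking subsequences of near-minimizers.

*Necessity.* If (2) fails, there is a subsequence on which $q\to2$ or $(\ell-q)_+=o(\ell^{3/4})$. Let $\psi$ be valid.

**Case 1: $q\to2$.** Apply Lemma 5.7 with $\tau=1$ and a fixed $a\in(0,1]$. It gives alternatives at which $\Pi_q\to\Phi\{e_2(a)-z\}$ and $\Pi_\psi\le\Phi(1-z)+o(1)$, where
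$$
e_2(a)=\frac{a^2/2}{\sinh(a^2/2)} .
$$
The first limit stays in a compact subset of $(\xi,1)$, and the gap between the two tends to zero as $a\downarrow0$. So $\psi$ is not a uniform improvement.

**Case 2: $(\ell-q)_+=o(\ell^{3/4})$.** In the submodel (9), let one uniformly chosen $\delta_j$ equal $u$ and the others equal zero. The likelihood ratio is $\Lambda=\sum_ie^{u(x_i-u)}$. We truncate it in the standard way (Ingster and Suslina, 2003), putting $\Lambda'=\sum_ie^{u(x_i-u)}\mathbf 1\{x_i\le u\}$. Under the null,
$$
E\Lambda'=\tfrac12,\qquad \operatorname{Var}\Lambda'\le N\bar\Phi(u)\to0 .
$$
The average power of $\psi$ is therefore at most
$$
E(\psi\Lambda')+E(\Lambda-\Lambda')\le(1+\xi)/2+o(1).
$$
This bound applies also to the $L_q$ test, whose power does not depend on $j$. It thus suffices to show $\liminf\Pi_q\ge(1+\xi)/2$ when $j=1$.

Fix $\eta>0$. We claim that the probability that $|t_1|>u+\eta$ and the test accepts tends to zero. For $q=\infty$ this follows from (6).

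For finite $q$, let $W=\sum_i\min(t_i^0,u)^q$. The density of $t^0$ on $[0,u]$ is at most $C\phi$. So, by (6),
$$
\operatorname{Var}W\le u^{2q}\Big\{o(1)+Cu\max_{0<x\le u}N(x/u)^{2q}e^{-x^2/2}\Big\}.
$$
If $q\ge\ell$, the maximum is one. If $q<\ell$, it equals
$$
\exp\{\ell-q+q\log(q/\ell)\}\le\exp\{(\ell-q)^2/\ell\}.
$$
In either case $\operatorname{sd}(W)\le u^qe^{o(\sqrt\ell)}$. On the other hand,
$$
J:=(u+\eta)^q\ge u^qe^{\eta\sqrt\ell/2}\qquad\text{eventually}.
$$
Thus $W=EW+o_p(J)$. By (6), the critical value for $\sum_i|t_i|^q$ is eventually at most $EW+J/2$. When $|t_1|>u+\eta$,
$$
\sum_i|t_i|^q\ge J+W-u^q=EW+J-o_p(J).
$$
This proves the claim.

Now let $t_1'$ be an independent null copy of $t_1$. Then $|t_1|\ge|t_1'|$ with probability tending to one. Up to a vanishing probability, the test therefore rejects on the union of two independent events. The first is $|t_1|>u+\eta$. The second is rejection for the null sample $(t_1',t_2,\dots,t_N)$. Their probabilities tend to $\bar\Phi(\eta)$ and $\xi$, so
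$$
\liminf\Pi_q\ge1-(1-\xi)\Phi(\eta).
$$
Letting $\eta\downarrow0$ completes the proof. ∎

### 5.5 Proof of Theorem 2.3

For even $k$ we have $1\le\kappa_k\le\|\mathbf R\|$. So $s$, $\zeta$ and $B(\Psi)$ are bounded above and away from zero. Since $EH_k(Z+\delta)=\delta^k$,
$$
m_{f^*}(\delta)=m_{x^q}(\delta)+\zeta\,\delta^{q-2}(\delta^2-s)^2\ge m_{x^q}(\delta). \tag{11}
$$
Next, $x^q=H_q+\binom q2H_{q-2}+\cdots$. The inner product of $x^q$ and $\Psi$ in the quadratic form $B$ is therefore
$$
q!\,(-2s\kappa_q+s^2\kappa_{q-2}/2)=-\zeta B(\Psi).
$$
Hence $B(f^*)=B(x^q)-\zeta^2B(\Psi)$, and $\liminf\rho_{\mathbf R}>1$. It remains to prove that, for $f\in\{x^q,f^*\}$ and uniformly in $\theta$, the test based on $f$ has power
$$
\Phi\Big\{\frac{N^{-1/2}\sum_im_f(\delta_i)}{B(f)^{1/2}}-z\Big\}+o(1). \tag{12}
$$

Let $f$ be an even polynomial of degree $d\ge2$ with bounded coefficients, and put $\Lambda_d=N^{-1/2}\sum_i(\delta_i^2+\delta_i^d)$. Each pair $(Z_i,S_i)$ is a function of a standard Gaussian vector in $\mathbb R^{v+1}$. These vectors are jointly Gaussian with covariance $\mathbf R\otimes\mathbf I$.

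Expand $\Delta_i=f(t_i)-f(Z_i)$ in multivariate Hermite polynomials. By Schur's inequality, every Hadamard power of $\mathbf R$ has spectral norm at most $\|\mathbf R\|$. This gives
$$
\operatorname{Var}\sum_i\Delta_i\le\|\mathbf R\|\sum_i\operatorname{Var}\Delta_i .
$$
For fixed $j$, both $ES_i^{-j}-1$ and $E(S_i^{-j}-1)^2$ are $O(1/v)$. Therefore
$$
\operatorname{Var}\Delta_i\le C\{(1+\delta_i^{2d})/v+\delta_i^2+\delta_i^{2d-2}\},
$$
$$
Ef(t_i)-E_{H_0}f(t_i)=m_f(\delta_i)+O\{(\delta_i^2+\delta_i^d)/v\}.
$$
Moreover,
$$
N^{-1}\sum_i\delta_i^{2d}\le\Lambda_d^2,\qquad N^{-1}\sum_i\delta_i^2\le N^{-1/2}\Lambda_d,\qquad N^{-1}\sum_i\delta_i^{2d-2}\le N^{-1/d}\Lambda_d^{2-2/d}.
$$
Combining these bounds,
$$
Q(f)=\frac1{\sqrt N}\sum_i\{f(Z_i)-Ef(Z)\}+\frac1{\sqrt N}\sum_im_f(\delta_i)+o_p(1+\Lambda_d). \tag{13}
$$

Call the first term $V(\mathbf Z)$. It has variance $B(f)$. By Chatterjee (2009, Theorem 2.2), its total variation distance from $N(0,B(f))$ is at most
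$$
2\sqrt5\,\|\mathbf R\|^{3/2}\,(E\|\nabla V\|^4)^{1/4}\,(E\|\nabla^2V\|^4)^{1/4}/B(f).
$$
Here $E\|\nabla V\|^4=O(1)$ and $E\|\nabla^2V\|^4\le N^{-2}\sum_iEf''(Z_i)^4=O(1/N)$. For $f\in\{x^q,f^*\}$, $B(f)$ is bounded away from zero, so the distance tends to zero.

For these two polynomials, $m_f(\delta)\ge c(\delta^2+\delta^d)$ with a constant $c>0$; for $f^*$ this follows from (11). The remainder in (13) is thus negligible relative to one plus the mean shift.

Finally, (13) gives $Q(x^j)=O_p(1+\Lambda_{q+2})$ for even $j\le q+2$. Estimating the coefficients of $f^*$ therefore changes $Q(f^*)$ by only $o_p(1+\Lambda_{q+2})$. The estimates of $B(f)$ are consistent, and their laws do not depend on $\theta$. This proves (12). Together with (11), it gives the theorem. ∎
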